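# The Statistical Price of Heterogeneity in Convex Federated Learning: Tight Bounds for FedAvg and FedProx

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Niu and Wei proved generalization bounds for federated learning that grow with the total variation distance $D$ between local and global distributions. They also observed that, at equal training loss, more heterogeneous clients produce models that generalize worse. We determine how large this effect can be for smooth convex losses with a common minimizer. Let $m$ clients hold $n$ samples in total, and let $\tau\le n/m$ be the total local stepsize of a round. We prove that the worst-case test loss of FedAvg and FedProx, stopped at the best round, is $\Theta(\sqrt{1+\tau D}/n)$. With unrestricted heterogeneity and any $\tau$, it is $\Theta(\min\{\sqrt{1+\tau}/n,\,1/m\})$, so a client's entire dataset can be worth a single sample. We also construct a problem on which training loss $\mathcal O(1/n)$ comes with test loss $\mathcal O(1/n)$ for i.i.d. clients, but forces a generalization gap $\Omega(\tau D/n)$ for heterogeneous clients with the same global distribution. At $\tau=n/m$, this gap does not decay with $n$.

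## 1 Introduction

In federated learning, clients train on their own data and a server periodically averages their models. FedAvg [2] uses local stochastic gradient steps, and FedProx [3] uses a local proximal step. Differences among the clients are known to slow both methods down. Their effect on the number of samples needed is less well understood.

Sun, Niu and Wei [1] studied this question through stability. For convex losses with unit Lipschitz and smoothness constants, they bound the generalization error after $T$ rounds by
$$\mathcal O\Big(\frac{\tau(1+\tau)}{n}\sum_{t<T}\big(D_{\max}+\mathbb E\|\nabla R(\theta_t)\|+\sigma\big)\Big).$$
Here $D_{\max}$ measures heterogeneity in total variation, $R$ is the population risk and $\sigma^2$ is the gradient variance. Their experiments train to a prescribed small loss and find a gap that increases with heterogeneity. They give no lower bound, so the dependence on $D_{\max}$ could be an artifact of the proof, or could disappear with a better stopping rule.

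We settle this in the interpolation regime, where one model fits every sample. The clients then share an optimum and the training loss tends to zero, so there is no drift bias to obscure the statistical question. We show that heterogeneity reduces the effective sample size from $n$ to $n/\sqrt{1+\tau D_{\max}}$. The reason is a race between fitting and memorization. For i.i.d. clients, local work speeds up both. For heterogeneous clients, it can speed up memorization alone.

### 1.1 Related work

**Convergence under interpolation.** Qin, Etesami and Uribe [4] show that local steps accelerate FedAvg under a similarity assumption and need not do so otherwise. We borrow their use of the clients' disagreement as a source of progress. Novoselov et al. [5] study minimax oracle complexity in this regime. These works concern optimization error, and not the test loss after a finite sample has been reused.

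**Generalization of centralized and federated learning.** Our stability argument follows [6, 7, 8]. Under interpolation, centralized SGD with stepsize $\alpha$ has risk $\mathcal O(1/(\alpha T)+\alpha T/n^2)$ [7], so early stopping gives $\mathcal O(1/n)$. The analysis of local SGD in [8] lets all machines sample from one i.i.d. dataset. The lower bounds of Zhang, Teng and Zhang [9] in this regime stop at $\Omega(1/(\alpha T)+1/n)$, and they conjecture that long training is harmless. One ingredient of our example is a quadratic loss for which this fails, with overfitting that proceeds at full speed through federated averaging.

Tying a heavy coordinate to light ones appears in [9], and overfitting in high dimension goes back to [10, 11]. Our construction also uses simulated tempering [12] and a decomposition argument in the spirit of [13]. Table 1 compares the results.

**Table 1:** Results for smooth convex losses.

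| Reference | Quantity | Heterogeneity | Lower bound |
|---|---|---|---|
| [1] | Generalization error | Total variation | None |
| [4] | Optimization error, interpolation | Similarity constant | For dissimilar clients |
| [8] | Test loss | None | Classical minimax rate |
| [7, 9] | Test loss, interpolation | None (centralized) | $\Omega(1/n)$ at the best step |
| This paper | Test loss, interpolation | Total variation | Tight in $n$, $\tau$ and $D$ |

### 1.2 Our contributions

(1) We bound the test loss of FedAvg and FedProx in terms of total variation, and prove a matching lower bound that no stopping rule or averaging of iterates can avoid (Section 5.1). (2) For unrestricted heterogeneity, we find the exact rate for every amount of local work (Section 5.2). (3) We prove that the effect observed in [1] at equal training loss occurs for convex losses and can be of constant size (Section 6).

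**Notations.** We write $[n]=\{1,\dots,n\}$. The positive constants $c,C$, and those hidden in $\mathcal O,\Omega,\Theta$, are universal.

## 2 Problem Formulation

There are $m\ge2$ clients. Client $i$ holds $n_0$ samples $z_{i,j}\sim P_i$, and all $n=mn_0$ samples are independent. Define
$$R_i(\theta)=\mathbb E_{z\sim P_i}\,l(\theta;z),\qquad \hat R_i(\theta)=\frac1{n_0}\sum_{j=1}^{n_0}l(\theta;z_{i,j}).$$
The test loss is $R=\frac1m\sum_iR_i$ and the training loss is $\hat R=\frac1m\sum_i\hat R_i$. Following [1], let $P=\frac1m\sum_iP_i$, $D_i=d_{TV}(P_i,P)$ and $D_{\max}=\max_iD_i$.

**Assumption 1.** Each $l(\cdot;z)$ is nonnegative, convex and $1$-smooth on $\mathbb R^d$.

**Assumption 2.** Some $\theta^*$ satisfies $l(\theta^*;z)=0$ for all $z$, and the initial model satisfies $\|\theta_0-\theta^*\|\le1$.

Both assumptions hold throughout. For smoothness $\beta$ and initial distance $B$, replace each stepsize in our statements by $\beta$ times that stepsize, and multiply the risk bounds by $\beta B^2$. An *instance* consists of a dimension, a loss, an initial model and the distributions $P_i$.

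## 3 Generalization and Stability

Assumption 1 implies $\|\nabla l\|^2\le2l$. Together with smoothness, this gives
$$l(x;z)\le2l(y;z)+\|x-y\|^2.\tag{1}$$
Let $\theta,\theta'$ be random models with $\theta'$ independent of $z_{i,j}$, and put $\Delta=\mathbb E\|\theta-\theta'\|^2$. Since $\mathbb ER_i(\theta')=\mathbb El(\theta';z_{i,j})$, two applications of (1) give
$$\mathbb ER_i(\theta)\le4\,\mathbb El(\theta;z_{i,j})+3\Delta,\qquad \mathbb El(\theta;z_{i,j})\le4\,\mathbb ER_i(\theta)+3\Delta.\tag{2}$$

We will apply (2) to each client's model before aggregation. The next theorem then passes from local test losses to the global one. It is the only place where heterogeneity enters the upper bound.

**Theorem 1.** For any models $x_1,\dots,x_m$ with mean $\bar x$,
$$R(\bar x)\le\frac2m\sum_iR_i(x_i)+\frac4m\sum_iD_i\|x_i-\bar x\|^2.$$

The order of these two steps matters. Even for i.i.d. clients, the empirical distributions can have disjoint supports, so aggregating training losses first would lose the factor $D_i$. The proof is in Appendix A.

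## 4 Summary of Federated Learning Algorithms

In round $t\ge1$, client $i$ starts from $\theta_{t-1}$ and computes $\theta_t^i$. The server sets $\theta_t=\frac1m\sum_i\theta^i_t$.

- **FedAvg.** Put $x_0=\theta_{t-1}$ and $\theta_t^i=x_K$, where
$$x_{k+1}=x_k-\alpha\sum_j\xi_{k,j}\nabla l(x_k;z_{i,j}).$$
Each $\xi_k$ is a fresh random probability vector, independent of the data, with $\mathbb E\xi_{k,j}=1/n_0$. This covers single samples, minibatches and full gradients. We assume $\alpha\le1/(2\log(eK))$ and set $\tau=\alpha K$.
- **FedProx.** For a parameter $\tau>0$,
$$\theta_t^i=\arg\min_x\ \hat R_i(x)+\frac1{2\tau}\|x-\theta_{t-1}\|^2.$$

The range $\tau\le n_0$ includes a full local epoch ($K=n_0$) at any admissible stepsize. All iterates stay in the unit ball around $\theta^*$ (Lemma 1). Gradients have norm at most $1$ there, so the Lipschitz and variance assumptions of [1] hold on that ball.

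## 5 Main Results

Fix either algorithm and its parameters. Its worst-case test loss under optimal stopping is
$$\mathcal E(D)=\sup_{\text{instances with }D_{\max}\le D}\ \inf_{t\ge0}\ \mathbb ER(\theta_t).$$
The proofs for this section are in Appendices B–D.

### 5.1 Bounded heterogeneity

**Theorem 2.** If $\tau\le n_0$, then for every instance and every $T\ge1$,
$$\frac1T\sum_{t=1}^T\mathbb E\big[R(\theta_t)+\hat R(\theta_t)\big]\le C\Big(\frac{1+\tau D_{\max}}{\tau T}+\frac{\tau T}{n^2}\Big).$$

The first term measures how fast the model fits, and the second measures instability. The next theorem shows that one instance can realize both.

**Theorem 3.** Let $\tau\le n_0$, $D\in[0,1]$, $\kappa\in[1,n]$ and $t_0=\lceil5000\,n\kappa/\tau\rceil$. There is an instance with quadratic losses and $D_{\max}\le D$ such that, with probability at least $3/4$, all of the following hold.

(a) For every $t\le t_0$, both $\hat R(\theta_t)$ and $R(\theta_t)$ are at least $c\,\dfrac{1+\tau D}{n\kappa}$.

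(b) For every $t\ge t_0$, $R(\theta_t)\ge c\,\dfrac\kappa n$.

(c) Every convex combination $\theta$ of the server's iterates satisfies $R(\theta)\ge c\min\Big\{\dfrac{1+\tau D}{n\kappa},\dfrac\kappa n\Big\}$.

Taking $\kappa=\tau T/(10^4n)$ shows that Theorem 2 is tight whenever $10^4n\le\tau T\le10^4n^2$. Taking $T=\lceil n\sqrt{1+\tau D}/\tau\rceil$ in Theorem 2 and $\kappa=\sqrt{1+\tau D}$ in Theorem 3 gives our main conclusion.

**Corollary 1.** For $\tau\le n_0$ and every $D\in[0,1]$,
$$\mathcal E(D)=\Theta\Big(\frac{\sqrt{1+\tau D}}{n}\Big).$$

We note three consequences. First, neither heterogeneity nor local work hurts on its own in this range. I.i.d. clients attain $\mathcal O(1/n)$ for all $\tau\le n_0$. Arbitrary clients attain it when $\tau=\mathcal O(1)$, which includes the FedAvg stepsizes of Corollary 1 in [1].

Second, the threshold is $\tau\approx1/D$. Beyond it, more local work leaves the first term of Theorem 2 at order $D/T$ and only enlarges the second.

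Third, validation does not remove the penalty. By part (c), even an oracle that knows $R$ cannot select or average the iterates into a better model.

### 5.2 Unrestricted heterogeneity

**Theorem 4.** For every $\tau>0$,
$$\mathcal E(1)=\Theta\Big(\min\Big\{\frac{\sqrt{1+\tau}}n,\ \frac1m\Big\}\Big).$$

For $\tau\ge n_0^2$ the rate is $1/m$, however many samples each client holds. This is the rate that centralized training attains with $m$ samples.

## 6 Comparison at Equal Training Loss

The experiments of [1] vary the allocation of data to clients and compare models at equal training loss. The following corollary makes the same comparison with the loss, the algorithm and the global distribution held fixed.

**Corollary 2.** There are universal constants $C_1,C_2,c_1>0$ such that, if $\tau\le n_0$, $D\le1$ and $\tau D\ge C_2$, some quadratic instance with $D_{\max}\le D$ has both properties below.

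(i) If every client samples from $P$, there is a round $t$ at which $R(\theta_t)+\hat R(\theta_t)\le C_1/n$ with probability at least $3/4$.

(ii) If client $i$ samples from $P_i$, then $\hat R(\theta_t)\to0$ almost surely. However, with probability at least $3/4$, every iterate with $\hat R(\theta_t)\le C_1/n$ satisfies
$$R(\theta_t)-\hat R(\theta_t)\ge c_1\,\tau D/n.$$

At $\tau=n_0$, the two gaps are $\mathcal O(1/n)$ and $\Omega(D/m)$.

For another training level $\varepsilon$, take $\kappa=c(1+\tau D)/(2n\varepsilon)$ in Theorem 3, provided this lies in $[1,n]$. Reaching level $\varepsilon$ then forces test loss $\Omega((1+\tau D)/(n^2\varepsilon))$. This grows with $D$ and with $1/\varepsilon$, which are the two trends in Figure 1 of [1]. We do not claim that the same mechanism operates in their neural networks.

## 7 Conclusion

Under interpolation, heterogeneity costs FedAvg and FedProx a factor $\sqrt{1+\tau D}$ in worst-case test loss, and no analysis or stopping rule can remove it. Our hard instances depend on $n$ and have exponential dimension. We leave open the case of polynomial dimension, the dependence on $D<1$ when $\tau>n_0$, and the corresponding question for SCAFFOLD.

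## A Proof of Theorem 1

Put $q_i(z)=\frac1m\frac{dP_i}{dP}(z)$. These weights sum to one $P$-almost surely. Let $x_z=\sum_iq_i(z)x_i$. By (1) and convexity,
$$l(\bar x;z)\le2\sum_iq_i(z)\,l(x_i;z)+\|x_z-\bar x\|^2.$$
We have $x_z-\bar x=\sum_i(q_i-\frac1m)(x_i-\bar x)$ and $\sum_i|q_i-\frac1m|\le2$. Cauchy–Schwarz therefore gives
$$\|x_z-\bar x\|^2\le2\sum_i\big|q_i-\tfrac1m\big|\,\|x_i-\bar x\|^2.$$
Integrate against $P$, using $q_i\,dP=dP_i/m$ and $\int|q_i-\frac1m|\,dP=2D_i/m$. ∎

## B Upper Bound for Bounded Heterogeneity

We use three standard facts about a convex $1$-smooth function $f$. Its gradient steps of size at most $1$ are nonexpansive. Its proximal maps are nonexpansive. If $\min f=f(u)=0$, then $\langle\nabla f(x),x-u\rangle\ge f(x)+\frac12\|\nabla f(x)\|^2$.

### B.1 Progress in one round

Consider one local update of client $i$, from $x$ to $x^+$. Put $G=\alpha\sum_{k<K}\hat R_i(x_k)$ for FedAvg and $G=\tau\hat R_i(x^+)$ for FedProx.

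**Lemma 1.** If $\hat R_i(u)=0$, then $\|x^+-u\|\le\|x-u\|$ surely. Moreover, in expectation over the local sampling,
$$\mathbb E\|x^+-u\|^2+2\,\mathbb EG\le\|x-u\|^2,\qquad \mathbb EG\ge\frac\tau4\,\mathbb E\hat R_i(x^+).$$

*Proof.* For FedProx, $x=x^++\tau\nabla\hat R_i(x^+)$. Expanding $\|x-u\|^2$ and using convexity gives the claims.

For FedAvg, let $f_k=\sum_j\xi_{k,j}l(\cdot;z_{i,j})$. The third standard fact gives
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\alpha f_k(x_k).$$
Summing over $k$ proves the first two claims.

For the last claim we use the suffix-averaging argument of [14]; see [15] for related last-iterate bounds under interpolation. Add one virtual step $x_{K+1}$. Let $a_k=\mathbb E\hat R_i(x_k)$, and let $A_s$ be the mean of $a_s,\dots,a_K$. For $k\ge s$, convexity and $\|\nabla f_k\|^2\le2f_k$ give
$$\mathbb E\|x_{k+1}-x_s\|^2\le\mathbb E\|x_k-x_s\|^2-2\alpha(a_k-a_s)+2\alpha^2a_k.$$
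Summing over $k=s,\dots,K$ yields $a_s\ge(1-\alpha)A_s$. Hence, for $s<K$,
$$(K-s)A_{s+1}=(K-s+1)A_s-a_s\le(K-s+\alpha)A_s.$$
It follows that $a_K=A_K\le e^{\alpha\log(eK)}A_s\le2\sqrt e\,a_s\le4a_s$ for every $s$. Sum over $s<K$. ∎

Write $G_t^i$ for the value of $G$ at client $i$ in round $t$, and set
$$\delta_t=\frac2m\sum_i\mathbb EG_t^i,\qquad V_t=\frac1m\sum_i\mathbb E\|\theta_t^i-\theta_t\|^2.$$
For every $u$,
$$\frac1m\sum_i\|\theta^i_t-u\|^2=\|\theta_t-u\|^2+\frac1m\sum_i\|\theta_t^i-\theta_t\|^2.\tag{3}$$
Lemma 1 with $u=\theta^*$ now gives
$$\sum_{t\ge1}(\delta_t+V_t)\le1,\qquad\frac1m\sum_i\mathbb E\hat R_i(\theta_t^i)\le\frac{2\delta_t}\tau,\qquad \mathbb E\hat R(\theta_t)\le\frac{4\delta_t}\tau+V_t,\tag{4}$$
where the last inequality also uses (1).

### B.2 Stability of the global and local models

For each $(i,j)$, rerun the algorithm with the same sampling vectors and with $l(\cdot;z_{i,j})$ replaced by zero. Mark this run with a prime. It is independent of $z_{i,j}$. Let $\Delta_t$ and $\Delta_t^{\rm loc}$ be the averages over $(i,j)$ of $\mathbb E\|\theta_t-\theta_t'\|^2$ and $\mathbb E\|\theta_t^i-(\theta_t^i)'\|^2$, respectively.

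**Lemma 2.** With $\omega_t=\frac{\tau t}{n^2}+\frac1{mn}$,
$$\Delta_t\le2\omega_t,\qquad\Delta_t^{\rm loc}\le4\omega_t+4\Big(\frac\tau{n_0^2}+\frac1{n_0}\Big)\delta_t.$$

*Proof.* Along the original run of client $i$ in round $t$, define
$$b_t=\alpha\sum_{k<K}\xi_{k,j}\|\nabla l(x_k;z_{i,j})\|\ \ \text{(FedAvg)},\qquad b_t=\frac\tau{n_0}\|\nabla l(\theta_t^i;z_{i,j})\|\ \ \text{(FedProx)}.$$
An original FedAvg step is the primed step plus the deleted gradient term. An original FedProx update is the primed proximal map applied to $\theta_{t-1}-\frac\tau{n_0}\nabla l(\theta_t^i;z_{i,j})$. By nonexpansiveness, client $i$ increases the distance between the runs by at most $b_t$, and no other client increases it. Thus
$$\|\theta_t-\theta_t'\|\le\frac1m\sum_{s\le t}b_s,\qquad\|\theta_t^i-(\theta_t^i)'\|\le\frac1m\sum_{s<t}b_s+b_t.$$
Since $\sum_s\delta_s\le1$, it suffices to prove that for every set $J$ of rounds,
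$$\frac1n\sum_{i,j}\mathbb E\Big(\sum_{s\in J}b_s\Big)^2\le2\Big(\frac{\tau|J|}{n_0^2}+\frac1{n_0}\Big)\sum_{s\in J}\delta_s.\tag{5}$$

For FedProx, (5) follows from Cauchy–Schwarz and $\|\nabla l\|^2\le2l$.

For FedAvg, let $k$ range over the $K|J|$ local steps in $J$, and put $g_k=\|\nabla l(x_k;z_{i,j})\|$. As in [8], split $\xi_{k,j}$ into its mean $1/n_0$ and a centered part, whose variance is at most $1/n_0$. The centered parts multiplied by $g_k$ are martingale differences, so
$$\mathbb E\Big(\sum_k\xi_{k,j}g_k\Big)^2\le2\Big(\frac{K|J|}{n_0^2}+\frac1{n_0}\Big)\sum_k\mathbb Eg_k^2.$$
The average of $g_k^2$ over $j$ is at most $2\hat R_i(x_k)$. Multiplying by $\alpha^2$, averaging over $(i,j)$ and using $\alpha\le1$ gives (5). ∎

### B.3 Proof of Theorem 2

Since $\tau\le n_0$, we have $\tau/n_0^2+1/n_0\le2/\tau$. Apply (2) to the local models, and use (4) and Lemma 2:
$$\frac1m\sum_i\mathbb ER_i(\theta_t^i)\le\frac{8\delta_t}\tau+3\Delta_t^{\rm loc}\le\frac{32\delta_t}\tau+12\omega_t.$$
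Theorem 1 then gives
$$\mathbb ER(\theta_t)\le\frac{64\delta_t}\tau+4D_{\max}V_t+24\omega_t.$$
The second inequality of (2) gives $\mathbb E\hat R(\theta_t)\le4\mathbb ER(\theta_t)+6\omega_t$. Average over $t\le T$, and use (4) together with $\frac2n\le\frac1{\tau T}+\frac{\tau T}{n^2}$. ∎

## C Lower Bound for Bounded Heterogeneity

The model has two orthogonal blocks. The *relay* block keeps the loss large until round $t_0$. The *memory* block overfits by round $t_0$ and never recovers. The loss is a sum over the blocks, so both algorithms act on them separately.

Each block consists of the functions on a finite set of vertices with masses $\pi_v>0$, under the inner product $\langle X,Y\rangle=\sum_v\pi_vX_vY_v$. This is Euclidean space in the coordinates $\sqrt{\pi_v}\,Y_v$. A *graph loss* is a function
$$\sum_{u,v}a_{uv}(Y_u-Y_v)^2+\sum_va_vY_v^2$$
that has nonnegative coefficients and is at most $\frac12\|Y\|^2$. It is convex and $1$-smooth, and it vanishes at $0$.

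**Lemma 3.** With graph losses, if all entries of the initial model lie in $[0,1]$, then so do all entries of every local and global iterate.

*Proof.* A convex combination of graph losses has gradient $HY$, where $H$ is self-adjoint and $0\preceq H\preceq I$. The off-diagonal entries of $H$ are nonpositive, its diagonal entries are at most $1$, and its row sums are nonnegative. For $\alpha\le1$, the matrix $I-\alpha H$ therefore has nonnegative entries and row sums at most $1$. The same holds for
$$(I+\tau H)^{-1}=\frac1{1+\tau}\sum_{j\ge0}\Big(\frac\tau{1+\tau}\Big)^j(I-H)^j.$$
These maps preserve the cube, and so does averaging. ∎

### C.1 The relay block

Give $\lceil m/2\rceil$ clients the sign $+$ and the others the sign $-$. Each sample has a mark $s$, equal to its client's sign with probability $D$ and to $0$ otherwise. Each client's mark distribution is within total variation $D$ of the pooled one. Each sign has pooled probability at least $D/3$.

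Given an integer $t_0\ge1$ with $\tau t_0\ge1$, put $\epsilon=1/(2t_0)$ and $\lambda=1/(2\tau t_0)$. Take three vertices with masses $1,\epsilon,1$, start at $X=(1,0,1)$, and use the graph loss
$$\psi(X;s)=\frac\epsilon4\mathbf 1_{s=+}(X_1-X_2)^2+\frac\epsilon4\mathbf 1_{s=-}X_2^2+\frac\lambda2X_3^2.$$

**Lemma 4.** In every round $t\le t_0$, the server's iterate has $X_1,X_3\ge1/2$. Under any distribution of marks that gives each sign probability at least $\nu$, every $X$ satisfies
$$\mathbb E_s\psi(X;s)\ge\frac{X_3^2+\tau\nu X_1^2}{16\,\tau t_0}.\tag{6}$$

*Proof.* A client of sign $-$ does not change $X_1$. A client of sign $+$ conserves $X_1+\epsilon X_2$, because $(1,1,0)$ lies in the kernel of all its Hessians. Since $X_2$ stays in $[0,1]$, one round lowers $X_1$ by at most $\epsilon$. One round multiplies $X_3$ by $(1-\alpha\lambda)^K$ or $(1+\tau\lambda)^{-1}$, and both are at least $1-\tau\lambda$. This proves the first claim. The second follows from $(X_1-X_2)^2+X_2^2\ge X_1^2/2$. ∎

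### C.2 The memory block

Fix an integer $N\ge1$ and a real $\kappa\in[1,N]$. Each sample has a label $w$, uniform on $[M]$ with $M=10N^2$. Let $Q=\lfloor\sqrt\kappa\rfloor$, so that $\kappa/4\le Q^2\le\kappa$. For $r=0,\dots,Q$ and $I\subseteq[M]$, put
$$p_r=\sin^2\frac r{2\sqrt N},\qquad\mu_r(I)=p_r^{|I|}(1-p_r)^{N-|I|}.$$
Here $\mu_0$ is the point mass at $\emptyset$. All the angles are at most $1/2$, so $p_r\ge r^2/(5N)$. On the subsets of any set of exactly $N$ labels, $\mu_r$ is a product probability measure.

The vertices are a root $(0,\emptyset)$ of mass $1$, and the pairs $(r,I)$ with $r\in[Q]$ and $I\subseteq[M]$, of mass $\mu_r(I)/Q$. The initial model $Y_0$ is the indicator of the root. Define
$$e_r(Y)=\sum_I\min\{\mu_{r-1}(I),\mu_r(I)\}\big(Y(r,I)-Y(r-1,I)\big)^2,\qquad E=\frac1Q\sum_{r=1}^Qe_r,$$
$$F_w(Y)=\frac1Q\sum_{r=1}^Q\sum_{I\not\ni w}p_r\,\mu_r(I)\big(Y(r,I\cup\{w\})-Y(r,I)\big)^2,$$
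where $e_1$ has only the term $I=\emptyset$. The loss is
$$\phi(Y;w)=\tfrac1{10}\big(E(Y)+F_w(Y)\big).$$
Informally, training spreads the initial value over sets of training labels of size up to about $\kappa$. An unseen label then incurs a loss because it is missing from these sets.

We check that $\phi$ is a graph loss. Each vertex occurs in at most two terms of $E$, with coefficient at most its mass, so $E\le4\|Y\|^2$. The pairs in $F_w$ are disjoint. For a pair with masses $a,b$ the coefficient is $ab/(a+b)$, and $\frac{ab}{a+b}(x-y)^2\le ax^2+by^2$. Hence $F_w\le\|Y\|^2$.

Suppose this block is trained on $N$ samples. Their labels are distinct with probability at least $1-N^2/(2M)=0.95$. We condition on such a dataset for the rest of this subsection, and call its label set $S$.

Let $\mathbf 1_S$ be the indicator of the vertices with $I\subseteq S$, including the root. Then $\|\mathbf 1_S\|^2=2$. Define
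$$\mathcal H=\{Y:\ Y(r,I)=0\text{ whenever }I\not\subseteq S,\ \ \langle Y,\mathbf 1_S\rangle=1\}.$$
For $w\in S$, no term of $\phi(\cdot;w)$ joins a subset of $S$ to a set that is not a subset of $S$. Its Hessian therefore preserves the support condition and annihilates $\mathbf 1_S$. It follows that all local and global iterates lie in $\mathcal H$.

The point $\frac12\mathbf 1_S$ has zero training loss, and it is the projection of every $Y\in\mathcal H$ onto the line $\mathbb R\mathbf 1_S$. Put $\rho(Y)=\|Y-\frac12\mathbf 1_S\|$, so that $\rho(Y_0)^2=1/2$. The next lemma shows that models near this point have large test loss.

**Lemma 5.** There is a linear functional $\Lambda$, nonnegative on nonnegative functions, such that every $Y\in\mathcal H$ satisfies
$$\mathbb E_w\phi(Y;w)\ge\frac\kappa{900N}\Lambda(Y)^2,\qquad\text{and}\qquad\Lambda(Y)\ge\tfrac14\ \text{ if }\rho(Y)\le\tfrac1{10}.$$

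*Proof.* Let $U$ be the indicator of $\{(r,I):r\ge Q/2,\ I\subseteq S\}$. Then $\|U\|^2\ge1/2$. Put $\Lambda(Y)=\langle Y,U\rangle/\|U\|$. This functional has norm one, and $\Lambda(\frac12\mathbf 1_S)=\|U\|/2>0.35$. This proves the second claim.

If $w\notin S$, then $Y(r,I\cup\{w\})=0$ for all $r,I$. By Cauchy–Schwarz,
$$F_w(Y)\ge\frac{Q^2}{20N}\cdot\frac1Q\sum_{r\ge Q/2}\sum_{I\subseteq S}\mu_r(I)Y(r,I)^2\ge\frac\kappa{80N}\Lambda(Y)^2.$$
A fresh label lies outside $S$ with probability at least $0.9$, and $\phi\ge F_w/10$. ∎

The key estimate bounds the distance of an averaged model from $\frac12\mathbf 1_S$. It uses only the local training losses and the clients' disagreement, which are the two sources of progress in Lemma 1 and (3).

**Lemma 6.** Partition $S$ into sets $S_1,\dots,S_g$ of size $n_0$, and put $\hat\phi_i=\frac1{n_0}\sum_{w\in S_i}\phi(\cdot;w)$. For any $Y^1,\dots,Y^g\in\mathcal H$ with mean $Y$,
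$$\rho(Y)^2\le26\,\kappa\sum_{i=1}^g\Big(10n_0\,\hat\phi_i(Y^i)+\|Y^i-Y\|^2\Big).$$

*Proof.* Let $y_r$ and $v_r$ be the mean and variance of $Y(r,\cdot)$ under $\mu_r$ on the subsets of $S$. Thus $y_0$ is the value at the root and $v_0=0$. Put $W=\frac1Q\sum_{r\ge1}v_r$.

*Step 1: between levels.* Adjacent levels have Hellinger affinity
$$h=\sum_{I\subseteq S}\sqrt{\mu_{r-1}(I)\mu_r(I)}=\cos^N\frac1{2\sqrt N},$$
so $h^2\ge(1-\frac1{4N})^N\ge\frac34$. Their total variation distance is at most $\sqrt{1-h^2}\le\frac12$. Hence $\sum_{I\subseteq S}\min\{\mu_{r-1}(I),\mu_r(I)\}\ge\frac12$. Write
$$y_r-y_{r-1}=[y_r-Y(r,I)]+[Y(r,I)-Y(r-1,I)]+[Y(r-1,I)-y_{r-1}].$$
Squaring and summing against these minima gives $(y_r-y_{r-1})^2\le6(v_r+e_r(Y)+v_{r-1})$. By Cauchy–Schwarz, $(y_r-y_0)^2\le6Q^2(2W+E(Y))$ for every $r$. Therefore
$$\rho(Y)^2\le\|Y-y_0\mathbf 1_S\|^2=W+\frac1Q\sum_{r\ge1}(y_r-y_0)^2\le13\kappa\,\big(W+E(Y)\big).\tag{7}$$

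*Step 2: within levels.* The Efron–Stein inequality [16] states that $\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid Z_{j'},\,j'\ne j)$ for any square-integrable function $f$ of independent variables $Z_j$.

Let $W_i(Y)$ be the expected conditional variance of $Y(r,I)$ given $I\setminus S_i$, averaged over $r\in[Q]$. Applying Efron–Stein to the independent sets $I\cap S_i$ gives $W\le\sum_iW_i(Y)$. The form $W_i$ is the squared norm of an orthogonal projection, so
$$W_i(Y)\le2W_i(Y^i)+2\|Y^i-Y\|^2.$$
For $w\in S$, the form $F_w$ equals the expected conditional variance given $I\setminus\{w\}$, averaged over $r$. Applying Efron–Stein to the labels in $S_i$, conditionally on $I\setminus S_i$, gives $W_i(Y^i)\le\sum_{w\in S_i}F_w(Y^i)$. Finally, $E(Y)\le\frac1g\sum_iE(Y^i)$ by convexity. Combining these bounds,
$$W+E(Y)\le\sum_i\Big(20n_0\,\hat\phi_i(Y^i)+2\|Y^i-Y\|^2\Big).$$
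Substitute this into (7). ∎

### C.3 Proof of Theorem 3

Take $N=n$. A sample is $z=(w,s)$, with independent label and mark. The model is $\theta=(X,Y)$, and the loss is $l=\psi+\phi$. Then $\theta^*=0$ and $D_{\max}\le D$. The initial model has squared norm $3$. Both algorithms are linear in the model, so dividing it by $\sqrt3$ ensures Assumption 2 and divides all losses by $3$. We analyze the unscaled run.

Condition on a dataset with distinct labels. Lemma 1 with $u=\frac12\mathbf 1_S$, followed by (3), gives
$$\mathbb E\rho(Y_{t-1})^2\ge\mathbb E\rho(Y_t)^2+\frac1m\sum_i\mathbb E\Big[\frac\tau2\hat\phi_i(Y_t^i)+\|Y_t^i-Y_t\|^2\Big].$$
By Lemma 6 with $g=m$, and since $\tau\le n_0$, the last term is at least $\gamma\,\mathbb E\rho(Y_t)^2$ with $\gamma=\tau/(520n\kappa)\le1$. Now $(1+\gamma)^{t_0}\ge2^{\gamma t_0}\ge2^9$, so $\mathbb E\rho(Y_{t_0})^2\le2^{-10}$.

By Markov's inequality, $\rho(Y_{t_0})\le1/10$ with probability at least $0.9$. By Lemma 1, $\rho(Y_t)$ never increases. Thus $\Lambda(Y_t)\ge1/4$ for all $t\ge t_0$, and Lemma 5 proves (b).

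For (a), note that $\tau t_0\le5001n\kappa$. Lemma 4 with $\nu=D/3$ bounds the test loss. If $\tau D<72$, Lemma 4 with $\nu=0$ bounds the training loss. Otherwise $nD\ge144$. By the Chernoff bound, both signs then have empirical frequency at least $D/6$, except with probability $2e^{-nD/24}<0.01$, and we use $\nu=D/6$.

For (c), recall that all iterates are nonnegative by Lemma 3. If a convex combination puts at least half its weight on rounds $t\le t_0$, then it has $X_1,X_3\ge1/4$, and (6) applies. Otherwise it has $\Lambda(Y)\ge1/8$, and Lemma 5 applies.

The total failure probability is at most $0.05+0.1+0.01<1/4$. ∎

### C.4 Proof of Corollary 2

For any instance, replacing every $P_i$ by $P$ gives $D_{\max}=0$. Theorem 2 with $T=\lceil n/\tau\rceil$ and Markov's inequality then prove (i), with a universal $C_1\ge1$.

Let $c\le1$ be the constant of Theorem 3, and choose its instance with $\kappa=c(1+\tau D)/(2C_1)$. For large $C_2$ we have $\kappa\in[1,n]$. By (a), every iterate with $t\le t_0$ has training loss at least $2C_1/n$. By (b), every later iterate has test loss at least $c^2\tau D/(2C_1n)$. For large $C_2$ this is at least $2C_1/n$, so the gap bound holds with $c_1=c^2/(4C_1)$.

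Finally, (4) gives $\sum_t\mathbb E\hat R(\theta_t)<\infty$, so $\hat R(\theta_t)\to0$ almost surely. ∎

## D Proof of Theorem 4

For $\tau\le n_0$ the claim follows from Corollary 1, because $\sqrt{1+\tau}\le\sqrt2\,n_0$. So let $\tau>n_0$ and put $\kappa=\min\{\sqrt\tau,n_0\}$. We show that $\mathcal E(1)=\Theta(\kappa/n)$.

**Upper bound.** Let $\theta_t''$ be the run that omits client $i$ and averages the other $m-1$ clients, with the same sampling vectors. It is independent of client $i$'s data. In the original run,
$$\theta_t-\frac1{m-1}\sum_{i'\ne i}\theta_t^{i'}=\frac{\theta_t^i-\theta_t}{m-1}.$$
Nonexpansiveness therefore gives $\|\theta_t-\theta_t''\|\le\frac1{m-1}\sum_{s\le t}\|\theta_s^i-\theta_s\|$. By (4), the expected square of this distance, averaged over $i$, is at most $4t/m^2$.

Apply (2) to $\theta_t$, using either this run or the run of Lemma 2. Since $\tau\ge1$, (4) gives $\sum_t\mathbb E\hat R(\theta_t)\le4$. Hence
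$$\frac1T\sum_{t=1}^T\mathbb ER(\theta_t)\le\frac{16}T+3\min\Big\{2\omega_T,\frac{4T}{m^2}\Big\}.$$
The choice $T=\lceil n/\kappa\rceil$ makes the right side $\mathcal O(\kappa/n)$.

**Lower bound.** Use the relay block with $D=1$ and $t_0=\lceil5000n/\kappa\rceil$. Add $m$ copies of the memory block, each with parameters $N=n_0$ and $\kappa$. A sample also records its client's index $i$, and its memory loss acts only on copy $i$. Scale the initial relay by $1/\sqrt3$ and each initial copy by $1/\sqrt{3m}$, so that $\|\theta_0\|=1$.

For $t\le t_0$, Lemma 4 gives $R(\theta_t)=\Omega(1/t_0)=\Omega(\kappa/n)$.

For later rounds, consider copy $i$ without its scaling, and condition on client $i$ having distinct labels. Lemma 1 and Lemma 6 with $g=1$ give
$$\Big(1+\frac\tau{520n_0\kappa}\Big)\mathbb E\rho(Y_t^i)^2\le\mathbb E\rho(Y_{t-1})^2.$$
Since $\tau\ge\kappa^2$ and $\kappa\le n_0$, the local update contracts $\mathbb E\rho^2$ by a factor of at most $1-\kappa/(521n_0)$. The other clients leave this copy unchanged, so $Y_t=(1-\frac1m)Y_{t-1}+\frac1mY_t^i$. By convexity,
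$$\mathbb E\rho(Y_t)^2\le\Big(1-\frac\kappa{521n}\Big)\mathbb E\rho(Y_{t-1})^2.$$
Thus $\mathbb E\rho(Y_t)^2\le2^{-10}$ for every $t\ge t_0$. Markov's inequality and Lemma 5 show that the unscaled copy has expected test loss $\Omega(\kappa/n_0)$ under $P_i$. Restoring the scaling gives $\mathbb ER_i(\theta_t)=\Omega(\kappa/n)$. This holds for every $i$, which completes the proof. ∎
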